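# Faster Exact Minimization of a Linear Multiplicative Function under Network Flow Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the product of the cost of a flow and its shortfall from an ideal value. The network has $n$ nodes, $m$ arcs, no parallel arcs, and nonnegative integer costs and capacities. Kuno and Utsunomiya solve this problem in time $O((m+n\log n)v_{\max})$, where $v_{\max}$ is the maximum flow value. We show that, up to $n^{o(1)}$ and polylogarithmic factors, time $mK$ suffices, where $K$ is the smaller of $v_{\max}$ and the rounded-up cube root of the optimal value. Using the subcubic $(\min,+)$-product of Alman and Vassilevska Williams, we also obtain expected time $n^2K/\min\{n,K\}^{0.0001}$, up to the same factors. The latter bound is the better one only on very dense networks. It is truly subcubic when $v_{\max}=O(n)$, and we prove that any truly subcubic algorithm for that case yields one for the $(\min,+)$-product.

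**Key words:** Global optimization, linear multiplicative programming, parametric minimum cost flow, primal-dual algorithm, $(\min,+)$-product.

## 1. Introduction

Let $G=(V,E)$ be a connected directed graph with $n$ nodes and $m$ arcs, without loops or parallel arcs. Arc $(i,j)$ has an integer cost $c_{ij}\in[0,C]$ and an integer capacity $u_{ij}\in[0,U]$, where $C$ and $U$ are positive integers. A flow $x$ of value $v\ge0$ from node $s$ to node $t$ satisfies

$$
\sum_{j:(i,j)\in E}x_{ij}-\sum_{j:(j,i)\in E}x_{ji}=
\begin{cases}v,&i=s,\\-v,&i=t,\\0,&\text{otherwise,}\end{cases}
\qquad 0\le x\le u. \tag{1.1}
$$

Let $v_{\max}$ be the largest possible value. One can balance a small cost against a large value by minimizing $(cx+c_0)(\bar v-v)$, where $c_0>0$ is a setup cost and $\bar v>v_{\max}$ is an ideal value. We denote the minimum by $F^*$.

Kuno and Utsunomiya [17, Theorem 3.3 and its proof] find a global minimum by successive shortest paths in time $O((m+n\log n)v_{\max})$. Their algorithm traces the least cost as a function of $v$. A single minimum cost flow can now be computed in almost linear time [6, 7], so the method of Eisner and Severance [10] traces this function in almost linear time per affine piece. However, there may be $v_{\max}$ pieces [9, 23]. To our knowledge, no exact method has improved on the product $mv_{\max}$ by a polynomial factor for general costs. Later work on products of two affine functions over general polyhedra has established NP-hardness [18] and given approximation schemes [12, 14].

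In this paper, we reduce both the number of steps and, on dense networks, the time per step. Let $\hat O$ suppress factors $n^{o(1)}\log^{O(1)}(nCU)$, and put

$$
K=\min\{v_{\max},\lceil (F^*)^{1/3}\rceil\}\le\lceil(c_0\bar v)^{1/3}\rceil. \tag{1.2}
$$

We will show that a global minimum can be found in time $\hat O(mK)$. With the $(\min,+)$-product of [2] as a subroutine, it can also be found in expected time

$$
\hat O\big(n^2K/\min\{n,K\}^{0.0001}\big).
$$

If $v_{\max}=O(n)$, as in every network with unit capacities, the expected time is $\hat O(n^{2.9998})$, compared with $O(n^3)$ in [17]. The main ingredient is a way to carry out many shortest path augmentations in polynomially less than $n^2$ time each.

## 2. Reduction to a Short Range of Flow Values

Our problem is

$$
\text{(P)}\qquad \text{minimize }(cx+c_0)(\bar v-v)\quad\text{subject to (1.1)}.
$$

We assume $v_{\max}\ge1$. The constants $c_0$ and $\bar v$ are used only to evaluate the objective, and arithmetic on them is counted at unit cost.

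Let $g(v)$ be the least cost of a flow of value $v\in[0,v_{\max}]$. The function $g$ is convex and nondecreasing, and between consecutive integers it is affine with integer slope [1]. Hence

$$
F(v)=(g(v)+c_0)(\bar v-v)
$$

is concave between consecutive integers. As observed in [17], it therefore has an integer minimizer $v^*$, and a minimum cost flow of value $v^*$ solves (P).

The next lemma combines integrality with the tangent argument behind parametric methods for multiplicative programs [16].

**Lemma 2.1.** *Let $W>0$. Either $v^*\ge v_{\max}-W$, or $v^*$ is the unique minimizer of $g(v)-(j+\frac12)v$ for some integer $j$ with $0\le j\le F^*/W^2$.*

*Proof:* For every $v\in[0,v_{\max}]$, the inequality of arithmetic and geometric means gives

$$
\frac{g(v)+c_0}{g(v^*)+c_0}+\frac{\bar v-v}{\bar v-v^*}\ge2\sqrt{F(v)/F^*}\ge2 .
$$

The left side equals $2$ only if both fractions equal $1$. Thus $v^*$ is the unique minimizer of $g(v)-\lambda v$, where $\lambda=F^*/(\bar v-v^*)^2$.

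Let $j=\lfloor\lambda\rfloor$. The slopes of $g$ are integers, so they are at most $j$ to the left of $v^*$ and at least $j+1$ to the right. We may therefore replace $\lambda$ by $j+\frac12$. If $v^*<v_{\max}-W$, then $\bar v-v^*>W$, and so $j\le F^*/W^2$. □

Balancing $W$ against $F^*/W^2$ produces the cube root in (1.2), much as in Jarník's count of lattice points on a convex curve [13]. Sections 3–5 show how to evaluate $g$ quickly on $W$ consecutive integers.

We write $N(x)$ for the residual network of a flow $x$, and $c'$ for its arc costs. A flow has minimum cost for its supplies if and only if it has a *potential*, that is, a vector $p$ with $c'_{ij}+p_i-p_j\ge0$ on all arcs of $N(x)$ [1]. All flows below are integral.

**Proposition 2.2** ([6]). *A minimum cost flow problem with $m$ arcs and integer costs, capacities and supplies of absolute value at most $\Gamma$ can be solved deterministically in time $m^{1+o(1)}\log^{O(1)}(2\Gamma)$.* □

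An integer potential costs one more application of this proposition. Add to $N(x)$ a root joined to every node at cost zero, set all capacities to $n$, and send one unit from the root to each node at minimum cost. Every arc carrying flow is tight for the distances from the root. A search along these arcs therefore gives the distances, and they form a potential.

## 3. A Sparse Core for Minimum Cost Flows of Small Value

In this section only, the network is arbitrary, with $n$ nodes, no loops or parallel arcs, positive integer capacities $u_e$, and integer costs $1\le c_e\le\Lambda$. Here $\hat O$ also suppresses powers of $\log\Lambda$.

We construct a small set of arcs containing all but a few arcs of every minimum cost flow with small total supply. At each cost scale we separate well-connected parts from a nearly acyclic remainder. This general idea is familiar from directed low-diameter decompositions [5] and expander hierarchies [4].

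The *volume* of a vertex set in an undirected graph is the sum of its degrees. A graph has *conductance* at least $\gamma$ if the number of edges in every cut is at least $\gamma$ times the smaller of the volumes of its two sides.

**Proposition 3.1** ([8, Corollary 7.7]). *There is an integer $\zeta=n^{o(1)}$, computable from $n$, with the following property. Given a simple undirected graph on $2n$ vertices and $r\ge1$, one can deterministically delete at most a $1/r$ fraction of its edges in time $n^{2+o(1)}$, so that every remaining component has conductance at least $1/(\zeta r)$.* □

Fix positive integers $r$ and $k$, and let

$$
A=14\zeta r^3,\qquad \kappa=\lceil n^2/(Ak)\rceil,\qquad L=\lceil\log_2(n\Lambda)\rceil .
$$

We assume

$$
Ak\le n. \tag{3.1}
$$

For each $\theta=1,2,4,\dots,2^L$, perform the following procedure.

**1°** Form an auxiliary network. Each arc $e$ has cost $c_e$ and capacity $\kappa u_e$. If $c_e\le\theta$, add a copy of $e$ with cost $c_e-\theta$ and capacity $1$. Add a node $o$ and, for each node $i$, arcs $(i,o)$ of cost $A\theta$ and $(o,i)$ of cost $0$, both of capacity $n^2$.

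**2°** Compute a minimum cost circulation and a potential $\pi$ for it. Let $D_\theta$ be the set of arcs whose copies carry flow.

**3°** Form the undirected bipartite graph with an edge $\{i^+,j^-\}$ for each $(i,j)\in D_\theta$, and apply Proposition 3.1.

**4°** In what remains, repeatedly delete vertices of degree less than $n/r$. Let $D_\theta^+\subseteq D_\theta$ correspond to the surviving edges.

The *core* is $H=\bigcup_\theta(D_\theta\setminus D_\theta^+)$. Steps 3° and 4° delete at most $n^2/r$ and $2n^2/r$ edges, respectively. Hence

$$
|H|\le3(L+1)n^2/r, \tag{3.2}
$$

and $H$ is computed in time $\hat O(n^2)$.

For a fixed $\theta$, let $y_e$ be the total flow of the circulation on $e$ and its copy, and let $Y$ be the flow through $o$. Write $c^\pi_{ij}=c_{ij}+\pi_i-\pi_j$.

**Lemma 3.2.** *The following hold:*

- (a) $\sum_e c_ey_e+A\theta Y\le\theta n^2$;
- (b) $|\pi_i-\pi_j|\le A\theta$ *for all* $i,j\in V$;
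- (c) $\sum_e u_e\max\{0,-c^\pi_e\}\le Ak\theta$;
- (d) $c_e+\max\{0,c_e^\pi\}\ge\theta$ *for every* $e\notin D_\theta$.

*Proof:* The circulation has cost $\sum_e c_ey_e+A\theta Y-\theta|D_\theta|$. This is at most zero, which gives (a). In particular $Y<n^2$, so no arc at $o$ is saturated. Thus $\pi_j\le\pi_o\le\pi_i+A\theta$, which gives (b).

The cost of a circulation equals its reduced cost. Arcs carrying flow have nonpositive reduced cost, and arcs of negative reduced cost are saturated. The cost is therefore at most $-\kappa\sum_eu_e\max\{0,-c_e^\pi\}$. It is also at least $-\theta n^2$, and (c) follows.

Finally, if $e\notin D_\theta$, then either $c_e>\theta$, or the copy of $e$ is empty and $c_e^\pi-\theta\ge0$. □

Now let $x$ be a minimum cost flow for arbitrary integer supplies whose positive entries sum to at most $k$, and let $\varphi$ be a potential of $x$. Then $\varphi_j-\varphi_i\ge c_{ij}>0$ whenever $x_{ij}>0$. Thus $x$ is a sum of at most $k$ unit path flows, and $\varphi$ increases strictly along each path.

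Say that $(i,j)$ *crosses* a number $\tau$ if $\varphi_i\le\tau<\varphi_j$. Call it *steep* if $\varphi_j-\varphi_i>c_{ij}$. Steep arcs are saturated by $x$, and each path crosses $\tau$ at most once. Therefore

$$
\text{the steep arcs crossing any given }\tau\text{ have total capacity at most }k. \tag{3.3}
$$

**Lemma 3.3.** *Suppose $(i,j)\in D_\theta^+$ and $x_{ij}>0$. Then at least $n/A$ nodes have their $\varphi$-values in $I=[\varphi_i-A\theta,\ \varphi_i+A\theta]$.*

*Proof:* We first bound the number $\mu$ of arcs of $D_\theta$ whose tail has $\varphi$-value above $I$ and whose head has $\varphi$-value below $I$. For each $\tau\in I$, these arcs carry at least $\mu$ units of the circulation into $\{a\in V:\varphi_a\le\tau\}$. At least $\mu$ units must leave this set. At most $Y$ leave through $o$, and by (3.3) at most $(\kappa+1)k$ leave on steep arcs and their copies. Any other arc $e$ crosses a set of numbers of measure at most $c_e$. Integrating over $I$ and using Lemma 3.2(a), we obtain

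$$
2A\theta\mu\le2A\theta Y+2A\theta(\kappa+1)k+\sum_ec_ey_e\le2A\theta(\kappa+1)k+2\theta n^2 .
$$

Hence $\mu\le2n^2/A+2k$.

Suppose that fewer than $n/A$ nodes have values in $I$. Let $X$ be the component from Step 3° containing $\{i^+,j^-\}$. Give both copies of each node the $\varphi$-value of that node, and let $S$ be the set of vertices of $X$ below $I$.

By Step 4°, each of $i^+$ and $j^-$ has at least $n/r$ neighbors whose degree in $X$ is at least $n/r$. Arcs of $D_\theta$ cost at most $\theta$, and $\varphi_j>\varphi_i$. So (3.3), with $\tau=\varphi_i$, shows that at most $k$ neighbors of $i^+$ lie above $\varphi_i+\theta$, and at most $k$ neighbors of $j^-$ lie below $\varphi_i-\theta$.

Consequently both $S$ and $X\setminus S$ contain at least $n/r-k-n/A\ge n/(2r)$ vertices of degree at least $n/r$. The cut between them has at least $n^2/(2\zeta r^3)=7n^2/A$ edges.

On the other hand, fewer than $2n^2/A$ of these edges have an end in $I$. The others join a vertex below $I$ to one above it. At most $k$ of the corresponding arcs point upward, by (3.3), and at most $\mu$ point downward. The cut thus has fewer than $4n^2/A+3k\le7n^2/A$ edges, a contradiction. □

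**Proposition 3.4.** *Under (3.1), every integral minimum cost flow with total supply at most $k$ uses at most*

$$
h=19(L+2)kA^2=\hat O(kr^6)
$$

*arcs outside $H$.*

*Proof:* Define the *level* of an arc $e\notin H$ as the least $\theta$ with $e\in D_\theta$, or as $2^{L+1}$ if there is none. Put $D_{1/2}=\emptyset$, with potential zero, so that Lemma 3.2(b)–(d) also holds at scale $1/2$. An arc of level $\theta$ does not belong to $D_{\theta/2}$. If $\theta\le2^L$, it belongs to $D_\theta^+$.

Fix a level $\theta\le2^L$, and consider the values $\varphi_i$ at tails of arcs of this level used by $x$. Choose a maximal subset of these values with pairwise distances greater than $2A\theta$. By Lemma 3.3 it has at most $A$ members. All the values are therefore covered by at most $A$ disjoint intervals, each of length at most $4A\theta$.

The nodes of one path of $x$ lying in one interval form a subpath of cost at most $4A\theta$. We obtain at most $kA$ subpaths. They contain all arcs of level $\theta$ used by $x$, except possibly the arc following each subpath. An arc $e$ lies on at most $x_e\le u_e$ of them. For $\theta=2^{L+1}$, the whole paths of $x$ have these same properties.

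Let $\theta'=\theta/2$, and let $\pi$ be the potential at scale $\theta'$. For a subpath $\Pi$ from $a$ to $b$, Lemma 3.2(b) gives

$$
\begin{aligned}
\sum_{e\in\Pi}\big(c_e+\max\{0,c^\pi_e\}\big)
&=2\sum_{e\in\Pi}c_e+\pi_a-\pi_b+\sum_{e\in\Pi}\max\{0,-c_e^\pi\}\\
&\le17A\theta'+\sum_{e\in\Pi}\max\{0,-c_e^\pi\}.
\end{aligned}
$$

By Lemma 3.2(c), the sum over all subpaths is at most $(17kA^2+kA)\theta'$. By Lemma 3.2(d), every arc of level $\theta$ on a subpath contributes at least $\theta'$. Hence $x$ uses at most $17kA^2+2kA\le19kA^2$ arcs of each of the $L+2$ levels. □

## 4. Finding Shortest Paths with Few Hidden Arcs

Consider a directed graph on $n$ nodes with nonnegative integer lengths $w$, distances $d(i,j)$, and arc set $E_1\cup E_2$. The arcs of $E_1$ are given in a list, and those of $E_2$ in a matrix. Arcs outside $E_1$ are called *hidden*. For a positive integer $\alpha$, an *$\alpha$-pass* takes a vector $y$ and returns

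$$
z_j=\min\{y_i+\alpha w_{ij}:(i,j)\in E_2\},\qquad j\in V .
$$

We assume, for integers $h\ge1$ and $R\ge2$, that

$$
\begin{array}{l}
d(s,j)\le R\text{ for all }j,\text{ and whenever }d(i,j)<\infty,\\
\text{some shortest path from }i\text{ to }j\text{ has at most }h\text{ hidden arcs.}
\end{array}\tag{4.1}
$$

Alternating passes with Dijkstra's algorithm would scan $E_1$ about $h$ times, which is too slow for our purpose. We instead adapt the smoothing method of Rozhoň et al. [20] and the reweighting of Klein and Subramanian [15]. Hidden arcs are relaxed with a delay, like the heavy arcs in [19].

Call an integer vector $\ell$ *$(\alpha,\Delta)$-smooth* if $\ell_j-\ell_i\le\alpha d(i,j)+\Delta$ for all $i,j$. Suppose $\ell$ is $(\alpha-1,\Delta)$-smooth with $\Delta>0$, and set

$$
\ell^*_j=\min_i\{\ell_i+\alpha d(i,j)\},\qquad \tau=\Delta/(2h).
$$

Run the following procedure twice, with $\xi=0$ and with $\xi=\alpha\Delta$.

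**0°** Let $\beta_i$ be the largest number in $\xi+2\alpha\Delta\mathbb Z$ not exceeding $\ell_i$. Set $\lambda=\ell$ and $\rho=0$, and mark all nodes unscanned. The *key* of $i$ is $\lambda_i-\beta_i$.

**1°** While some unscanned node has key at most $\rho\tau$, choose an unscanned node $i$ of least key. Mark it scanned, and set $\lambda_j=\min\{\lambda_j,\lambda_i+\alpha w_{ij}\}$ for all $(i,j)\in E_1$.

**2°** Make an $\alpha$-pass with $y=\lambda$, and set $\lambda=\min\{\lambda,z\}$. If $\rho<(4\alpha+1)h$, increase $\rho$ by one and return to 1°.

Let $\ell'$ be the componentwise minimum of the two final vectors.

**Lemma 4.1.** *We have $\ell^*\le\ell'\le\min\{\ell,\ \ell^*+\Delta/2\}$. In particular, $\ell'$ is $(\alpha,\Delta/2)$-smooth.*

*Proof:* The vector $\ell^*$ is $(\alpha,0)$-smooth, so every update preserves $\ell^*\le\lambda\le\ell$. It remains to prove $\ell'_j\le\ell^*_j+\Delta/2$ for a given node $j$.

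Let $i_0$ attain the minimum defining $\ell^*_j$. Then

$$
\ell_{i_0}+\alpha d(i_0,j)\le\ell_j\le\ell_{i_0}+(\alpha-1)d(i_0,j)+\Delta ,
$$

so $d(i_0,j)\le\Delta$. Take a shortest path $i_0,i_1,\dots,i_q=j$ with at most $h$ hidden arcs. Along it, $\ell^*_{i_a}=\ell_{i_0}+\alpha d(i_0,i_a)$. By smoothness,

$$
\ell_{i_0}\le\ell^*_{i_a}\le\ell_{i_a}\le\ell_{i_0}+\alpha\Delta .
$$

In one of the two runs, all nodes of the path therefore have the same value $\beta$. Consider that run.

Let $b_a$ be $\ell^*_{i_a}-\beta$ plus $\tau$ times the number of hidden arcs before $i_a$ on the path. Then

$$
0\le b_0\le\dots\le b_q\le2\alpha\Delta+h\tau=(4\alpha+1)h\tau .
$$

We prove two assertions by induction over the run:

1. When $i_a$ is scanned, its key is at most $b_a$.
2. When Step 1° of round $\rho$ ends, every $i_a$ with $b_a\le\rho\tau$ has been scanned.

Suppose that at some moment in Step 1° of round $\rho$, node $i_a$ is unscanned and $b_a\le\rho\tau$. Let $e$ be the least index such that $i_e,\dots,i_a$ are all unscanned. We claim that $i_e$ has key at most $b_e$. This is clear if $e=0$. If $(i_{e-1},i_e)\in E_1$, it follows from assertion 1 for $i_{e-1}$. If this arc is hidden, then $0\le b_{e-1}\le(\rho-1)\tau$. By both assertions, $i_{e-1}$ had key at most $b_{e-1}$ before the pass of round $\rho-1$, and that pass gives the claim.

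Thus some unscanned node has key at most $b_a\le\rho\tau$. Step 1° cannot end at this moment, and it cannot select $i_a$ with a key greater than $b_a$. This proves both assertions. The final key of $j$ is at most $b_q$, so $\lambda_j\le\ell_j^*+h\tau=\ell_j^*+\Delta/2$. □

**Proposition 4.2.** *Under (4.1), all distances from $s$ and a shortest path from $s$ to $t$ can be computed with $O(h\log^3R)$ passes and $(|E_1|+hn)\log^{O(1)}(nR)$ further operations. The sequence of multipliers $\alpha$ depends only on $h$ and $R$.*

*Proof:* Choose an integer $P=O(\log R)$ with $2^P>PR>0$. Start with $\ell_s=0$ and $\ell_j=PR$ for $j\ne s$. This vector is $(P,PR)$-smooth. Apply Lemma 4.1 for $\alpha=P+1,\dots,2P$, halving $\Delta$ each time.

The conditions $\ell_s=0$ and $\ell_j\ge Pd(s,j)$ are preserved, because $\ell^*\le\ell'\le\ell$ and $\alpha\ge P$. At the end $\Delta<1$, so integrality gives $\ell_j-\ell_i\le2Pw_{ij}$ on every arc.

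Put $\psi_j=\lceil\ell_j/(2P)\rceil$. The lengths $w_{ij}+\psi_i-\psi_j$ are nonnegative integers and have the same shortest paths as $w$. The new distance from $s$ to $j$ is $d(s,j)-\psi_j\le d(s,j)/2$. A pass for the new lengths is obtained by shifting the input and output of a pass for $w$.

After $\lfloor\log_2R\rfloor+1$ repetitions, all distances from $s$ are zero, and the sum of the vectors $\psi$ is $d(s,\cdot)$. There are $O(\log^2R)$ runs of the procedure. Each scans $E_1$ at most once and makes $O(h\log R)$ passes. Keeping the keys in a heap gives the stated bounds.

To recover a path, search from $s$ along *tight* arcs, those with $d(s,j)=d(s,i)+w_{ij}$. First reach all nodes accessible by tight arcs of $E_1$. Then make a $1$-pass with $y_i=d(s,i)$ on reached nodes and $y_i=\infty$ elsewhere. Add every $j$ with $z_j=d(s,j)$, and continue the search in $E_1$ from the new nodes. By (4.1), $t$ is reached within $h$ passes. When we trace the path backward, at most $h$ of its nodes were added by passes. For each of them, one matrix column reveals a tight arc from a node reached before that pass. □

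## 5. Batched Primal-Dual Algorithm for Global Minimization

The $(\min,+)$-product of matrices $X$ and $Y$ has entries $\min_k(X_{ik}+Y_{kj})$. Let $\sigma\in(0,1]$ be a constant for which the following holds.

**(M)** The $(\min,+)$-product of two $q\times q$ integer matrices with entries bounded by $\Gamma$ in absolute value can be computed in time $q^{3-\sigma}\log^{O(1)}(2q\Gamma)$.

Infinite entries can be represented by large integers. By the following result, (M) holds with $\sigma=0.002$ in expected time.

**Proposition 5.1** ([2, Theorem 2]). *A Las Vegas algorithm computes the $(\min,+)$-product of two real $q\times q$ matrices in expected time $O(q^{2.998})$. It uses only additions, subtractions and comparisons on real numbers.* □

Suppose we need $g(v^-),g(v^-+1),\dots,g(v^-+W)$, where $v^-\ge0$ and $W\ge1$ are integers with $v^-+W\le v_{\max}$. We divide this range into short *chains* and run the primal-dual method on many chains at once. Their passes are combined into matrix products, as is done for multi-source shortest paths in [11]. Here, however, each chain has its own changing residual network.

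First split each node into an entrance and an exit, joined by an arc of cost zero and capacity $nU$. This preserves $g$ and ensures that no residual network has parallel arcs. We continue to write $n$ for the number of nodes. Set

$$
\eta=\frac{\sigma}{8+2\sigma},\qquad r=k=\lfloor\min\{n,W\}^{\eta}\rfloor,\qquad Q=\lceil r^{8/\sigma}\rceil .
$$

Then $Q\le n$ and

$$
r^{10}\le n,\qquad Qr^2\le2\min\{n,W\}. \tag{5.1}
$$

In particular, (3.1) holds for all sufficiently large $n$. For bounded $n$ we simply solve one flow problem per value.

Given a minimum cost flow $x$ with integer potential $p$, write $w_{ij}=c'_{ij}+p_i-p_j$. Let $\tilde N(x)$ be $N(x)$ with the positive costs $(n^2+1)w_{ij}+1$.

For total supply at most $n$, every optimal flow $f$ in $\tilde N(x)$ is also optimal in $N(x)$. Indeed, some $w$-optimal flow $f_0$ consists of at most $n$ unit paths. Hence $(n^2+1)wf\le(n^2+1)wf_0+n^2$, and integrality gives $wf\le wf_0$.

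**Algorithm BPD.**

**Step 0.** Compute a minimum cost flow $x^0$ of value $v^-$. For $q=0,\dots,\lceil W/r\rceil-1$, compute a potential of $x^q$ and the core $H^q$ of $\tilde N(x^q)$. Except for the last $q$, obtain $x^{q+1}$ by adding to $x^q$ a minimum cost $s$–$t$ flow of value $r$ in $\tilde N(x^q)$.

**Step 1.** Start chain $q$ at $x^q$. Divide the chains into groups of $Q$ consecutive chains, the last group possibly smaller. For each group, let $Z$ be the set of arcs on which its starting flows do not all agree, and repeat Steps 2–4 $r$ times. A chain that reaches value $v^-+W$ stays idle.

**Step 2.** Let $E_2$ consist of the residual arcs arising from arcs outside $Z$. These are common to all chains of the group; let $M$ be their cost matrix. For chain $q$ with current flow $x$, let $E_1$ consist of the arcs of $N(x)$ that arise from $Z$ or belong to $H^q$.

**Step 3.** Apply Proposition 4.2 to all chains simultaneously, using each chain's reduced costs as lengths. Perform corresponding $\alpha$-passes by one $(\min,+)$-product with $\alpha M$.

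**Step 4.** In each chain, send one unit along the shortest path and record the new cost. Increase $p_j$ by $\min\{d(s,j),d(s,t)\}$ for every $j$. Add the arcs whose flow changed to $Z$. □

**Lemma 5.2.** *In Step 3, whenever $j$ is reachable from $i$ in $N(x)$, some shortest path from $i$ to $j$ has at most $h$ hidden arcs, where $h$ is given by Proposition 3.4.*

*Proof:* Add one unit of supply at $i$ and one unit of demand at $j$ to those of $x$. The resulting supplies are feasible. Since $x$ was obtained from $x^q$ by fewer than $r$ augmentations, meeting them from $x^q$ requires total supply at most $r$. Let $f$ be an optimal flow in $\tilde N(x^q)$ that does so. Then $x'=x^q+f$ has minimum cost for the new supplies, and $f$ uses at most $h$ arcs outside $H^q$.

The difference $x'-x$ decomposes into a path from $i$ to $j$ and cycles, all in $N(x)$. The cycles have nonnegative cost because $x$ is optimal. The total cost is at most that of a shortest path, because $x'$ is optimal. Hence the path is shortest.

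Outside $Z$ we have $x=x^q$. Every hidden arc of the path is therefore used by $f$ and lies outside $H^q$. □

**Theorem 5.3.** *Under (M), Algorithm BPD computes $g(v^-),\dots,g(v^-+W)$ in time*

$$
\hat O\big(n^2W/\min\{n,W\}^{\eta}\big).
$$

*It is deterministic except possibly for the $(\min,+)$-products.*

*Proof:* Step 4 is the usual primal-dual update, so it preserves optimality of $x$ and the potential property of $p$ [1]. Initially $|p_i|\le nC$. Each update increases $p_t-p_s$ by $d(s,t)$, and afterwards this difference is the cost of a path, hence at most $nC$. Thus $|p_i|\le4nC$ throughout, and reduced costs are at most $9nC$. We can use one value $\Lambda=O(n^3C)$ and one value $h=\hat O(r^7)$ for all chains.

To meet (4.1), add to $E_1$ artificial arcs $(s,j)$ of length $R=9n^2C+1$. They change neither the shortest $s$–$t$ paths nor the update in Step 4. A distance that they shorten is attained by an original shortest path to $s$ followed by one artificial arc. So the bound of Lemma 5.2 remains valid.

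The output of a pass is

$$
z_j=-\alpha p_j+\min_i\{(y_i+\alpha p_i)+\alpha M_{ij}\}.
$$

All chains use the same sequence of multipliers. Corresponding passes thus form the product of a $Q\times n$ matrix with an $n\times n$ matrix, with entries polynomial in $n$ and $C$. Splitting it into $\lceil n/Q\rceil^2$ square products, we compute it in time $\hat O(n^2Q^{1-\sigma})$. This also covers forming $\alpha M$.

Consecutive starting flows differ by $r$ unit paths, and each augmentation changes fewer than $n$ arcs. Hence $|Z|\le2Qrn\le4n^2/r$ by (5.1). Together with (3.2), this gives $|E_1|=\hat O(n^2/r)$.

The time for one group, including its share of Step 0, is therefore

$$
\hat O\Big(Qn^2+rQ\big(n^2/r+r^7n\big)+r\cdot r^7n^2Q^{1-\sigma}\Big)=\hat O(Qn^2),
$$

since $r^8\le n$ and $r^8\le Q^\sigma$. By (5.1) there are $O(W/(Qr))$ groups. The total time is $\hat O(n^2W/r)$. □

We now combine this with Lemma 2.1. The final algorithm has two versions. Version (a) evaluates $g$ by Proposition 2.2 and uses $J(W)=W$. Version (b) evaluates $g$ by Algorithm BPD and uses $J(W)=W/\min\{n,W\}^\eta$.

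**Algorithm GM.**

**Step 0.** Compute $v_{\max}$ and set $W=1$.

**Step 1.** Evaluate $F$ at all integers in $[\max\{0,v_{\max}-W\},\ v_{\max}]$.

**Step 2.** For $j=0,\dots,\lfloor J(W)\rfloor$, minimize $g(v)-(j+\frac12)v$ and evaluate $F$ at the minimizer.

**Step 3.** Let $\hat v$ be the best value found so far. If $W\ge v_{\max}$ or $F(\hat v)\le W^2J(W)$, return a minimum cost flow of value $\hat v$. Otherwise double $W$ and go to Step 1. □

**Theorem 5.4.** *Algorithm GM yields a globally optimal solution of (P). Version (a) is deterministic and takes time $\hat O(mK)$. Under (M), version (b) takes time*

$$
\hat O\left(n^2\min\left\{\frac{K}{\min\{n,K\}^{\eta/2}},\ \frac{v_{\max}}{\min\{n,v_{\max}\}^{\eta}}\right\}\right),\qquad \eta=\frac{\sigma}{8+2\sigma}.
$$

*With Proposition 5.1, this holds unconditionally in expected time, with $\eta=1/4002>0.0002$.*

*Proof:* If $W\ge v_{\max}$ or $F^*\le W^2J(W)$, then Steps 1 and 2 find $v^*$, by Lemma 2.1. Since $F^*\le F(\hat v)$, the algorithm stops exactly when one of these two conditions first holds, and its answer is optimal.

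Each problem in Step 2 is a minimum cost circulation problem: double the costs and add a return arc from $t$ to $s$ of cost $-(2j+1)$. A round therefore takes time $\hat O(mW)$ in version (a) and $\hat O(n^2J(W))$ in version (b). There are $O(\log(nU))$ rounds. In version (a) the last round has $W<2K$, which gives the first bound.

In version (b), $J$ is nondecreasing and $J(2W)\le2J(W)$. The last round has $W<2v_{\max}$, which gives the term involving $v_{\max}$.

For the other term, put $\nu=\min\{n,K\}$ and $W_0=K\nu^{\eta/2}$. Since $\nu\le\min\{n,W_0\}\le\nu^{3/2}$, we have

$$
W_0^2J(W_0)\ge K^3,\qquad J(W_0)\le K/\nu^{\eta/2}.
$$

By (1.2), either $K=v_{\max}$ or $K^3\ge F^*$. In both cases the algorithm stops once $W\ge W_0$. Its last round thus has $J(W)\le2K/\nu^{\eta/2}$. □

## 6. Reduction from Shortest Path Problems

We finally show why shortest path computations for many pairs cannot be avoided in solving (P).

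**Proposition 6.1.** *Let $G_0$ be a directed graph with $n$ nodes, $m$ arcs and nonnegative integer lengths. Let $(a_1,b_1),\dots,(a_k,b_k)$ be pairs of nodes, and let $T$ be a positive integer. Deciding whether $d(a_q,b_q)<T$ for some $q$ reduces, in $O(n+m+k)$ arithmetic operations, to an instance of (P) with $n+O(k)$ nodes, $m+O(k)$ arcs and $v_{\max}=4k+2$. All new data are polynomial in $k$ and $T$.*

*Proof:* We use $O(k)$ parallel arcs, which can be removed by subdivision. A *link of index $j$* consists of two parallel arcs, one of cost $0$ and capacity $2j$, the other of cost $2T$ and capacity $2k+2$.

Take new nodes $l_0,\dots,l_k$ and $r_0,\dots,r_k$, with $s=l_k$ and $t=r_k$. For $j=1,\dots,k$, join $l_j$ to $l_{j-1}$ and $r_{j-1}$ to $r_j$ by links of index $j$. Add arcs $(l_0,t)$ and $(s,r_0)$ of cost $T$ and capacity $2k+2$. This creates two lines from $s$ to $t$. Attach $G_0$, with its lengths as costs, by arcs $(l_j,a_j)$ and $(b_j,r_j)$ of cost $jT$. These arcs and those of $G_0$ have capacity one.

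For $1\le q\le k$, send $2q+1$ units along each line, filling the free arc of every link first. This flow has value $4q+2$ and cost $\hat g(4q+2)=2T(2q+1)+4Tq^2$. The numbers

$$
p(l_i)=2T\max\{0,q-i\},\qquad p(r_j)=T+2T\min\{q,j\}
$$

form a potential on the two lines. Consecutive line nodes are joined in both directions by residual arcs of reduced cost zero. The cheapest route from $l_i$ through $G_0$ to $r_j$ has reduced cost

$$
d(a_i,b_j)-T+T\big(|i-q|+|j-q|\big).
$$

A negative residual cycle therefore exists exactly when $d(a_q,b_q)<T$. Put $\hat g(v)=0$ for all other integers $v\in[0,4k+2]$. If $g$ is the least cost function of this network, the answer is affirmative exactly when $g(v)<\hat g(v)$ for some integer $v$ in this range.

Now set

$$
\bar v=4k+3,\qquad \Phi=\bar v^3(1+\max\hat g),\qquad e(v)=\lceil\Phi/(\bar v-v)\rceil-\hat g(v).
$$

The values and first differences of $\Phi/(\bar v-v)$ exceed $1+\max\hat g$, and its second differences are at least twice that number. Hence $e$ is positive, increasing and convex on $0,\dots,4k+2$.

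Join $t$ to a new sink by $4k+2$ unit arcs of costs $e(v)-e(v-1)$, and let $c_0=e(0)$. At integers we then have $F(v)=(\bar v-v)(e(v)+g(v))$. By integrality, this is less than $\Phi$ exactly when $g(v)<\hat g(v)$. It thus suffices to test whether $F^*<\Phi$. □

Detecting a negative triangle in a graph on $n$ nodes is a case of this problem with $k=n$. Take four copies of the node set, join consecutive copies by the given arcs, and add a common large constant to the weights. Pair each node of the first copy with its counterpart in the fourth, and let $T$ be three times the constant.

By [22], a truly subcubic algorithm for negative triangles yields one for the $(\min,+)$-product, with polylogarithmic dependence on the weights allowed in both. Together with Theorem 5.4, this shows that (P) with $v_{\max}=O(n)$ and the $(\min,+)$-product are equivalent under subcubic reductions.

## 7. Conclusion

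We improved the pseudo-polynomial bound of [17] in two ways. On networks of any density, the factor $v_{\max}$ can be replaced by $K$. On sufficiently dense networks, the time per step can also be made polynomially smaller than the number of arcs. Theorem 5.3 does not use the product form of the objective, and so applies whenever one needs the least costs for many consecutive flow values.

The second gain requires $m$ to exceed about $n^2/\min\{n,K\}^{\eta}$. Its exponent is small, and we make no claim of practical efficiency. Other routines satisfying (M) can be substituted directly; see [3, 21] for deterministic and faster $(\min,+)$-products. When $g$ has far fewer than $K$ affine pieces, enumerating them as in [10] remains preferable.

We have not improved the known approximation schemes. Nor have we reduced the time per step on sparse networks. By Proposition 6.1, doing so would also speed up the corresponding distance problem for $k$ pairs of nodes.
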